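# CONVEX-VALUED STRONGLY ACCRETIVE INCLUSIONS WITHOUT COMPACTNESS: LOCAL UNIFORM CONTINUITY SUFFICES IN EVERY BANACH SPACE, CONTINUITY DOES NOT

Claude

*Autonomous unpublished manuscript*

Let $F$ be a mapping with nonempty closed bounded convex values on a real Banach space, strongly accretive in a one-sided sense that allows it to be truly set-valued. We prove that $F$ is surjective whenever it is locally uniformly continuous for the Hausdorff metric. Its sum with any m-accretive operator is then surjective after closure of the graph, and this closure cannot be omitted in general. If $F$ is uniformly continuous on bounded sets, a Nadler iteration with delay converges strongly, and the preimages of points under $F$ are absolute retracts. Continuity is not enough: we construct a continuous mapping of this kind on $c_0$ whose range misses a ball. Thus the Martin–Deimling surjectivity theorem fails for set-valued mappings.

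2020 Mathematics Subject Classification: 47H04, 47H06, 47J22, 47J25.

**1. Introduction.** Two classical theorems solve nonlinear problems in an arbitrary Banach space without compactness. Nadler's theorem [14] gives a fixed point of a set-valued contraction. The theorem of Martin [12] and Deimling [3] says that a continuous, strongly accretive, single-valued mapping is onto.

The theory of set-valued variational inclusions tries to combine the two. Using the resolvent technique of Hassouni and Moudafi [10], Siddiqi and Ahmad [18] studied such inclusions for Lipschitz mappings with noncompact values in 2-uniformly smooth spaces. Their accretivity condition is imposed on all pairs of values, which makes the perturbation single-valued (Remark 2.2). Their other theorem requires small Lipschitz constants. This leaves the basic question: does accretivity solve a truly set-valued inclusion with noncompact values in a general Banach space?

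A condition that does not collapse is Donchev's relaxed one-sided Lipschitz condition [5], in which each value at one point is matched by *some* value at another. Donchev [6, 7] derived surjectivity theorems from the flow of the associated differential inclusion; see the account in [16]. Beyn and Rieger [1] localized solutions in $\mathbb R^d$. Rieger and Weth [16] did so in separable Hilbert spaces, assuming upper hemicontinuity along weakly convergent sequences. Both localizations rest on Kakutani's theorem, and the iterations of [1, 16] assume that the Lipschitz constant is less than twice the accretivity constant.

We answer the question for closed bounded convex values. Under local uniform continuity, the inclusion $z\in F(x)$ is solvable in every Banach space, with the expected error bound. The same holds for $z\in A(x)+F(x)$ with $A$ m-accretive, in the sense of the closure of the graph (Theorem 4.1). For locally uniformly continuous mappings, the one-sided condition turns out to be exactly what makes the resolvents contractions in Nadler's sense (Theorem 4.2). Under continuity alone the answer is negative, already in $c_0$ (Theorem 5.2). Such a failure is impossible for single-valued mappings.

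The existence proof is constructive. It applies Nadler's selection to an iterate and the iterate $N$ steps earlier, and may be viewed as a discrete form of Donchev's use of the flow. We also obtain strong convergence and a description of the solution sets under uniform continuity on bounded sets. For Lipschitz mappings on uniformly convex spaces we obtain linear convergence, with no relation between the constants.

**2. Preliminaries and formulations.** Throughout, $E\ne\{0\}$ is a real Banach space, $B(x,R)$ is a closed ball, and $CC(E)$ is the family of nonempty closed bounded convex subsets of $E$. We write $d(x,C)$ for the distance to a set and $D$ for the Hausdorff distance. By the separation theorem,

$$D(C,C')=\sup_{\|j\|=1}\Big|\sup_{u\in C}\langle u,j\rangle-\sup_{u\in C'}\langle u,j\rangle\Big|,\qquad C,C'\in CC(E). \tag{2.1}$$

For $F:E\to CC(E)$ and $j\in E^*$ put $h_F(x,j)=\sup_{u\in F(x)}\langle u,j\rangle$. We say that $j$ *norms* $p$ if $\|j\|=1$ and $\langle p,j\rangle=\|p\|$.

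Continuity of set-valued mappings always refers to $D$. A mapping is *locally uniformly continuous* if each point is the center of a ball on which it is uniformly continuous. On such a ball it is bounded and has a nondecreasing modulus of continuity $\omega$ with $\omega(0+)=0$.

DEFINITION 2.1. Let $\nu\ge0$. A mapping $F:E\to CC(E)$ is *one-sided $\nu$-accretive* if

$$h_F(y,j)\ge h_F(x,j)+\nu\|y-x\|\quad\text{whenever } j \text{ norms } y-x. \tag{2.2}$$

Thus, given such a $j$, each $u\in F(x)$ is matched by some $v\in F(y)$ with $\langle v-u,j\rangle\ge\nu\|y-x\|$, up to an arbitrarily small error. In a Hilbert space this says that $-F$ is relaxed one-sided Lipschitz with constant $-\nu$.

REMARK 2.2. Suppose that $F$ is continuous and that $\langle v-u,j\rangle\ge0$ for *all* $u\in F(x)$, $v\in F(y)$, and $j$ norming $y-x$. Then $F$ is single-valued, as is well known (cf. [11]). Indeed, let $u,u'\in F(x)$, let $j$ norm $u-u'$, and choose $v_s\in F(x+s(u-u'))$ with $v_s\to u'$ as $s\downarrow0$. Then $0\le\langle v_s-u,j\rangle\to-\|u-u'\|$.

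An operator $A:E\to2^E$ is *m-accretive* if its resolvents $R^A_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, are everywhere defined, single-valued, and nonexpansive. The Yosida approximation $A_\lambda=(I-R_\lambda^A)/\lambda$ is Lipschitz and satisfies (2.2) with $\nu=0$. Moreover, $A_\lambda y\in A(R^A_\lambda y)$, and $A_\lambda(x+\lambda a)=a$ for $a\in A(x)$.

We use the following known results.

PROPOSITION 2.3.

(i) (Brøndsted and Rockafellar [2], applied to the norm.) Let $\|j\|\le1$, $\langle p,j\rangle\ge\|p\|-\varepsilon$, and $\varepsilon,\alpha>0$. There are $p',j'$ with $\|j'\|\le1$, $\langle p',j'\rangle=\|p'\|$, $\|p'-p\|\le\alpha$, and $\|j'-j\|\le\varepsilon/\alpha$.

(ii) (Ekeland [9].) Let $\varphi:E\to[0,\infty]$ be lower semicontinuous, $\varphi(x_0)<\infty$, and $\mu>0$. There is $x$ with $\varphi(x)+\mu\|x-x_0\|\le\varphi(x_0)$ and $\varphi(y)\ge\varphi(x)-\mu\|y-x\|$ for all $y$.

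(iii) (Michael [13].) For a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of $E$, every continuous selection on a closed subset extends to a continuous selection on the whole space.

Given an m-accretive $A$, a mapping $F:E\to CC(E)$, and $z\in E$, we consider the problem

$$\text{find } x\in E,\ w\in F(x)\ \text{ such that }\ z\in w+A(x). \tag{2.3}$$

Its *residual* is $r_z(x)=d(z,A(x)+F(x))$, with $r_z=\infty$ outside $\operatorname{dom}A$. We call $x$ a *generalized solution* if $r_z(x_n)\to0$ for some sequence $x_n\to x$. Equivalently, $(x,z)$ lies in the closure of the graph of $A+F$.

SPECIAL CASES. (1) The problem of [18] is $0\in g(x)-f(w)+A(g(x))$, $w\in T(x)$. For bijective $g$, the substitution $y=g(x)$ gives (2.3) with $z=0$ and $F(y)=y-f(T(g^{-1}y))$. If $g=I$ and $f\circ T$ takes values in $CC(E)$, then $F$ is one-sided $1$-accretive as soon as condition (2.8) of [18] holds with "for all $v$" weakened to "for some $v$".

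(2) If $T:E\to CC(E)$ is a contraction with constant $k<1$, then $I-T$ is one-sided $(1-k)$-accretive by (2.1). Taking $A=0$ and $z=0$ gives Nadler's fixed point problem.

(3) If $E$ is a Hilbert space and $A$ is the subdifferential of a proper convex lower semicontinuous function, then (2.3) is a mixed variational inequality.

**3. Iterative algorithms.** The first lemma shows that an explicit step is a contraction up to an error $o(\tau)$, whatever the geometry of $E$.

LEMMA 3.1. *Let $G:E\to CC(E)$ be one-sided $\nu$-accretive and let $\tau>0$. Suppose that $G$ is bounded by $M>0$ and has modulus of continuity $\omega$ on a set containing $B(x,\sqrt\tau)$ and $B(y,\sqrt\tau)$. Then*

$$D\big(x-\tau G(x),\,y-\tau G(y)\big)\le(1-\nu\tau)\|x-y\|+\tau e(\tau), \tag{3.1}$$

*where $e(\tau)=\omega(\sqrt\tau)+(\nu+8M^2)\sqrt\tau$.*

*Conversely, suppose that for each pair $x,y$ a mapping $G:E\to CC(E)$ satisfies (3.1) for small $\tau$, with some $e(\tau)\to0$. Then $G$ is one-sided $\nu$-accretive.*

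PROOF. Put $p=y-x$ and

$$Q(j)=\langle p,j\rangle-\tau\,[h_G(y,j)-h_G(x,j)]. \tag{3.2}$$

By (2.1) and the symmetry between $x$ and $y$, it suffices to bound $Q(j)$ by the right side of (3.1) for every unit $j$.

Condition (2.2) gives $\nu\|p\|\le2M$. So if $\langle p,j\rangle\le\|p\|-4M\tau$, then $Q(j)\le\|p\|-2M\tau\le(1-\nu\tau)\|p\|$.

Otherwise, Proposition 2.3(i) gives $p',j'$ with $\|p'-p\|\le\sqrt\tau$ and $\|j'-j\|\le4M\sqrt\tau$, where either $j'$ norms $p'$ or $p'=0$. In both cases $h_G(x+p',j')\ge h_G(x,j')+\nu\|p'\|$. Replacing $j'$ by $j$ costs at most $4M^2\sqrt\tau$ on each side, and replacing $p'$ by $p$ costs at most $\omega(\sqrt\tau)+\nu\sqrt\tau$. Hence

$$h_G(y,j)-h_G(x,j)\ge\nu\|p\|-e(\tau),$$

which gives the bound.

For the converse, let $j$ norm $p$. By (2.1), $Q(j)$ is at most the left side of (3.1). This yields the last displayed inequality, and we let $\tau\to0$. $\square$

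ALGORITHM 3.2 (Nadler iteration with delay). Fix $y_0\in E$, a step $\tau>0$, a delay $N\ge1$, and a tolerance $e>0$. Put

$$y_{n+1}=y_n-\tau w_n,\qquad w_n\in G(y_n),$$

where $w_n$ is chosen so that

$$\begin{aligned}\|w_n\|&\le d(0,G(y_n))+e &&(n<N),\\ \|y_{n+1}-y_{n+1-N}\|&\le d\big(y_{n+1-N},\,y_n-\tau G(y_n)\big)+\tau e &&(n\ge N).\end{aligned} \tag{3.3}$$

The second rule makes the orbit nearly $N$-periodic. The mean of the $w_n$ over a period is then nearly zero.

LEMMA 3.3. *Let $G$ be one-sided $\nu$-accretive with $\nu>0$, and uniformly continuous on $B(y_0,R)$. Suppose that $r=d(0,G(y_0))<\nu R$. For every $\varepsilon>0$ there are $\tau,N,e$, and an integer $K$ such that every run of Algorithm 3.2 satisfies*

$$\|y_{KN}-y_0\|\le r/\nu+\varepsilon,\qquad d(0,G(y_{KN}))\le\varepsilon.$$

PROOF. We may assume that $r/\nu+3\varepsilon\le R$. Let $M>0$ and $\omega$ be a bound and a modulus for $G$ on $B(y_0,R)$. We choose the parameters in three steps.

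First choose $\eta>0$ so that, with $c=r+\omega(M\eta)$,

$$M\eta\le\varepsilon,\qquad \omega(M\eta)\le\varepsilon/2,\qquad (1+\nu\eta)c/\nu<r/\nu+\varepsilon.$$

Next put $\theta=(1+\nu\eta)^{-1}$ and choose $K\ge1$ with $\theta^Kc<\varepsilon/2$.

Finally put $\tau=\eta/N$ and $e=e(\tau)$. Take $N$ so large that $\sqrt\tau\le\varepsilon$, $\nu\tau\le1$, and

$$\frac{(1+\nu\eta)(c+e)+2Ke}{\nu}\le\frac r\nu+\varepsilon,\qquad \theta^K(c+e)+\frac{2e}{\nu\eta}\le\frac\varepsilon2. \tag{3.4}$$

Let $d_n=\|y_{n+N}-y_n\|$ and $U=B(y_0,r/\nu+2\varepsilon)$. The first $N$ steps stay within $M\eta$ of $y_0$, so $d_0\le\eta(c+e)$. Since $y_{n+1}\in y_n-\tau G(y_n)$, rule (3.3) and Lemma 3.1 give

$$d_{n+1}\le(1-\nu\tau)d_n+2\tau e$$

as long as the iterates up to $y_{n+N}$ lie in $U$. As $(1-\nu\tau)^N\le\theta$, we obtain

$$d_{kN}\le\theta^k\eta(c+e)+2e/\nu. \tag{3.5}$$

Sum (3.5), using $1-\theta=\nu\eta/(1+\nu\eta)$ and (3.4). This gives $\|y_{kN}-y_0\|\le r/\nu+\varepsilon$ for $k\le K$, provided the earlier iterates lie in $U$. The next $N$ iterates lie within $M\eta\le\varepsilon$ of $y_{kN}$, hence in $U$. By induction, all iterates up to $y_{(K+1)N}$ lie in $U$, and the estimates are justified.

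For $KN\le n<(K+1)N$, the vector $w_n$ is within $\omega(M\eta)$ of the convex set $G(y_{KN})$. So is the mean of these vectors, whose norm is $d_{KN}/\eta$. By (3.4) and (3.5),

$$d(0,G(y_{KN}))\le d_{KN}/\eta+\omega(M\eta)\le\varepsilon.\qquad\square$$

LEMMA 3.4. *Let $A$ be m-accretive. Let $F$ be one-sided $\nu$-accretive with $\nu>0$, and uniformly continuous on $B(x_0,R)$, where $r=r_z(x_0)<\nu R$. For every $\varepsilon>0$ there is $x$ with*

$$\|x-x_0\|\le r/\nu+\varepsilon,\qquad r_z(x)\le\varepsilon.$$

*One may take $x=R^A_\lambda y_{KN}$, where Algorithm 3.2 is run for $G=A_\lambda+F-z$ from $y_0=x_0+\lambda a_0$, with suitable $a_0\in A(x_0)$ and $\lambda>0$.*

PROOF. Choose $\delta>0$ with $2\delta\le\varepsilon$ and

$$(r+2\delta)/\nu+3\delta<\min\{R,\ r/\nu+\varepsilon\}.$$

Let $M$ and $\omega$ be a bound and a modulus for $F-z$ on $B(x_0,R)$. Pick $a_0\in A(x_0)$ with $d(z,a_0+F(x_0))\le r+\delta$. Take $\lambda$ so small that $s=\lambda\max\{\|a_0\|,M+\delta\}$ satisfies $s\le\delta$ and $\omega(s)\le\delta$.

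The mapping $G$ is one-sided $\nu$-accretive and uniformly continuous on $B(y_0,R-\delta)$. Since $A_\lambda y_0=a_0$, we have $d(0,G(y_0))\le r+2\delta$. Lemma 3.3 gives $y=y_{KN}$ with

$$\|y-y_0\|\le(r+2\delta)/\nu+\delta,\qquad d(0,G(y))\le\delta.$$

Then $\|A_\lambda y\|\le M+\delta$, so $x=R_\lambda^Ay$ satisfies $\|x-y\|\le s$. Hence $\|x-x_0\|\le(r+2\delta)/\nu+3\delta$. Since $A_\lambda y\in A(x)$, we also get $r_z(x)\le\delta+\omega(s)\le\varepsilon$. $\square$

ALGORITHM 3.5. Let $F$ be uniformly continuous on bounded sets and let $x_0\in\operatorname{dom}A$. Obtain $x_{k+1}$ from $x_k$ by the procedure of Lemma 3.4 with $\varepsilon=2^{-k-1}$. Its inner steps have the form

$$y_{n+1}=\Big(1-\frac\tau\lambda\Big)y_n+\frac\tau\lambda R^A_\lambda y_n-\tau(v_n-z),\qquad v_n\in F(y_n).$$

For Lipschitz mappings on uniformly convex spaces no delay is needed. It suffices to apply Nadler's selection to $I-\rho F$ instead of $F$.

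ALGORITHM 3.6. Fix $\rho>0$ and $x_0\in E$, write $T_\rho=I-\rho F$, and take $s_0\in T_\rho(x_0)$. Put $x_{n+1}=R^A_\rho(s_n+\rho z)$, and choose $s_{n+1}\in T_\rho(x_{n+1})$ with

$$\|s_{n+1}-s_n\|\le\Big(1+\frac1{n+1}\Big)D\big(T_\rho(x_{n+1}),T_\rho(x_n)\big).$$

**4. Existence and convergence results.** We begin with the main existence theorem.

THEOREM 4.1. *Let $E$ be any real Banach space and let $A$ be m-accretive. Let $F:E\to CC(E)$ be locally uniformly continuous and one-sided $\nu$-accretive with $\nu>0$. For every $z\in E$, the set $S(z)$ of generalized solutions of (2.3) is nonempty and closed, and*

$$d(x_0,S(z))\le\frac1\nu\,d\big(z,A(x_0)+F(x_0)\big),\qquad x_0\in\operatorname{dom}A. \tag{4.1}$$

*Every generalized solution is a solution in each of the following cases:*

(a) *$A$ is single-valued and continuous on $E$, for instance $A=0$;*

(b) *the norm of $E$ is Fréchet differentiable away from $0$ and $F$ has weakly compact values.*

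*In particular, $F$ is surjective.*

PROOF. Let $\varphi$ be the lower semicontinuous envelope of $r_z$. Then $S(z)=\{\varphi=0\}$, which is closed. Fix $x_0\in\operatorname{dom}A$ and $0<\mu<\nu$, and let $x$ be given by Proposition 2.3(ii). We claim that $c=\varphi(x)$ is zero.

Suppose that $c>0$. Let $F$ be uniformly continuous on $B(x,2R)$, and fix $0<\beta<\min\{c,\nu R\}$. For small $\varepsilon>0$ there are $x'\in B(x,\varepsilon)$ and $z'\in A(x')+F(x')$ with $\beta<\|z'-z\|\le c+\varepsilon$. Let $z''$ be the point of the segment $[z',z]$ at distance $\beta$ from $z'$.

Since $r_{z''}(x')\le\beta<\nu R$, Lemma 3.4 gives $y$ with $\|y-x'\|\le\beta/\nu+\varepsilon$ and $r_{z''}(y)\le\varepsilon$. Therefore

$$c-\beta+2\varepsilon\ge\varphi(y)\ge c-\mu(\beta/\nu+2\varepsilon).$$

This is false for small $\varepsilon$. Thus $x\in S(z)$ and $\mu\|x-x_0\|\le r_z(x_0)$. Letting $\mu\uparrow\nu$ proves (4.1).

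Now let $x\in S(z)$. There are $x_n\to x$, $a_n\in A(x_n)$, and $w_n\in F(x_n)$ with $a_n+w_n\to z$. By continuity, $d(w_n,F(x))\to0$. In case (a), $w_n\to z-A(x)$, so this limit belongs to $F(x)$.

In case (b), a subsequence of $w_n$ converges weakly to some $w\in F(x)$, and then $a_n$ converges weakly to $a=z-w$. Put $y=R^A_1(x+a)$, so that $b=x+a-y\in A(y)$. The normalized duality mapping $J$ is single-valued and norm continuous, and $\langle a_n-b,J(x_n-y)\rangle\ge0$ by accretivity. In the limit, $-\|x-y\|^2\ge0$. Hence $y=x$ and $a\in A(x)$. $\square$

The next theorem shows that (2.2) is exactly the condition under which the resolvents of $F$ are contractions in Nadler's sense.

THEOREM 4.2. *Let $F:E\to CC(E)$ be locally uniformly continuous and let $\nu\ge0$. Then $F$ is one-sided $\nu$-accretive if and only if, for every $\rho>0$, the sets $R^F_\rho(z)=\{x:z\in x+\rho F(x)\}$ are all nonempty and satisfy*

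$$D\big(R^F_\rho(z),R^F_\rho(z')\big)\le\frac{\|z-z'\|}{1+\rho\nu}.$$

PROOF. For necessity, apply Theorem 4.1 with $A=0$ to $I+\rho F$, which is one-sided $(1+\rho\nu)$-accretive.

For sufficiency, fix $x$ and let $F$ be bounded on $B(x,2R)$. Let $y\in B(x,R)$, let $j$ norm $y-x$, and let $u\in F(x)$. Since $x\in R_\rho^F(x+\rho u)$, there is $y_\rho\in R^F_\rho(y+\rho u)$ with

$$\|y_\rho-x\|\le\frac{\|y-x\|}{1+\rho\nu}+\rho^2.$$

Write $y_\rho=y-\rho(v_\rho-u)$ with $v_\rho\in F(y_\rho)$. The $v_\rho$ are bounded for small $\rho$, so $y_\rho\to y$. Applying $j$ to $y_\rho-x$ gives

$$\langle v_\rho-u,j\rangle\ge\frac{\nu\|y-x\|}{1+\rho\nu}-\rho.$$

Let $\rho\to0$ and take the supremum over $u$. This proves (2.2) for $y$ near $x$.

Consequently, if $j$ norms $p$, the continuous function $s\mapsto h_F(x+sp,j)-\nu s\|p\|$ has nonnegative lower right derivative everywhere. It is therefore nondecreasing, which is (2.2). $\square$

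THEOREM 4.3. *Let $A$ be m-accretive and let $F:E\to CC(E)$ be one-sided $\nu$-accretive with $\nu>0$.*

(i) *If $F$ is uniformly continuous on bounded sets, then Algorithm 3.5 converges strongly to some $x\in S(z)$, and $\|x_k-x\|\le(1+2/\nu)2^{-k}$ for $k\ge1$.*

(ii) *Let $E$ be uniformly convex with modulus of convexity $\delta_E$, let $F$ be $L$-Lipschitz, and let*

$$0<\rho\le\frac{2\,\delta_E(\nu/(2L))}{L+\nu}.$$

*Then $I-\rho F$ is a contraction with constant $\theta=1-\rho\nu/2$. In Algorithm 3.6, the pairs $(x_n,(x_n-s_n)/\rho)$ converge strongly, at rate $O(n\theta^n)$, to an exact solution $(x,w)$ of (2.3).*

PROOF. (i) For $k\ge1$, Lemma 3.4 gives $r_z(x_k)\le2^{-k}$ and $\|x_{k+1}-x_k\|\le2^{-k}/\nu+2^{-k-1}$. The assertion follows by summation.

(ii) Note that $\nu\le L$ by (2.2), and put $\delta=\delta_E(\nu/(2L))$. For $p=y-x\ne0$ and a unit $j$, we bound the quantity $Q(j)$ of (3.2), with $G=F$ and $\tau=\rho$.

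If $\langle p,j\rangle\le(1-2\delta)\|p\|$, then $Q(j)\le(1-2\delta+\rho L)\|p\|\le\theta\|p\|$.

Otherwise, by reflexivity, choose $q$ normed by $j$ with $\|q\|=\|p\|$. Then $\|p+q\|>2(1-\delta)\|p\|$, so $\|p-q\|\le\nu\|p\|/(2L)$. Hence

$$h_F(y,j)\ge h_F(x+q,j)-\tfrac\nu2\|p\|\ge h_F(x,j)+\tfrac\nu2\|p\|,$$

and again $Q(j)\le\theta\|p\|$. Thus $T_\rho$ is a $\theta$-contraction.

Since $R^A_\rho$ is nonexpansive, for $n\ge1$ we have

$$\|s_{n+1}-s_n\|\le\Big(1+\frac1{n+1}\Big)\theta\,\|s_n-s_{n-1}\|.$$

So $s_n\to s$ and $x_n\to x$ at the stated rate, with $s\in T_\rho(x)$ and $x=R^A_\rho(s+\rho z)$. Therefore $w=(x-s)/\rho$ belongs to $F(x)$ and $z-w\in A(x)$. $\square$

Because Theorem 4.1 needs neither smoothness nor compactness, it can be applied in spaces of continuous functions. This gives the topological structure of the solution sets, about which little was known even in $\mathbb R^d$; see [8, Section 5]. For $F=I-T$ with $T$ a contraction, the retract property below is due to Ricceri [15]. For the use of selection theorems in this setting, see also Rybiński [17].

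THEOREM 4.4. *Let $F:E\to CC(E)$ be uniformly continuous on bounded sets and one-sided $\nu$-accretive with $\nu>0$. Let $P$ be a metric space, $P_0\subset P$ a closed subset, and $z:P\to E$ bounded and continuous. Every continuous $\xi:P_0\to E$ with $z(p)\in F(\xi(p))$ on $P_0$ extends to a continuous $x:P\to E$ with $z(p)\in F(x(p))$ on $P$.*

*In particular, each set $F^{-1}(z_0)$ is a retract of $E$, hence an absolute retract.*

PROOF. For $p\in P_0$, apply (2.2) to the points $\xi(p)$ and $0$. This gives $\nu\|\xi(p)\|\le\|z(p)\|+\sup_{u\in F(0)}\|u\|$, so $\xi$ is bounded. By Proposition 2.3(iii), extend $\xi$ to a bounded continuous function on $P$.

Let $X$ be the Banach space of bounded continuous functions $P\to E$ that vanish on $P_0$, with the supremum norm. We may assume $P_0\neq P$. Let $C:P\to CC(E)$ be bounded and continuous, with $0\in C(p)$ on $P_0$. Denote by $[C]$ the set of its selections in $X$. By Proposition 2.3(iii), $[C]\in CC(X)$.

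For two such mappings we have

$$D([C],[C'])\le m:=\sup_pD(C(p),C'(p)). \tag{4.2}$$

Indeed, let $u\in[C]$ and $\varepsilon>0$. The closure of $\{v\in C'(p):\|v-u(p)\|<m+\varepsilon\}$ is nonempty, convex, and lower semicontinuous in $p$, and contains $0$ on $P_0$. It therefore has a selection in $X$.

For $y\in X$ put $C_y(p)=F(\xi(p)+y(p))-z(p)$ and $\mathcal G(y)=[C_y]$. By (4.2), $\mathcal G$ is uniformly continuous on bounded sets.

Now fix $y,y'\in X$. Apply Lemma 3.1 to $F$ at the points $\xi(p)+y(p)$ and $\xi(p)+y'(p)$, all of which lie in one ball. Then apply (4.2) to $y-\tau C_y$ and $y'-\tau C_{y'}$. We obtain (3.1) for $\mathcal G$ and all small $\tau$. By the converse part of Lemma 3.1, $\mathcal G$ is one-sided $\nu$-accretive on $X$.

Theorem 4.1 gives $y$ with $0\in\mathcal G(y)$, and $x=\xi+y$ is the required extension. For the last assertion take $P=E$, $P_0=F^{-1}(z_0)$, $z\equiv z_0$, and $\xi$ the identity. $\square$

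**5. Counterexamples.** We show that in Theorem 4.1 local uniform continuity cannot be weakened to continuity, and that neither the closure of the graph nor convexity can be dropped. Write $c_0(X)$ for the space of null sequences $x=(x^i)_{i\ge1}$ in $X$, with the supremum norm.

LEMMA 5.1. *Let $H:X\to CC(X)$ be continuous and one-sided $0$-accretive, with bounded range and $0\in H(0)$. Then*

$$\widehat H(x)=\{u\in c_0(X):u^i\in H(x^i)\text{ for all }i\}$$

*defines a continuous, one-sided $0$-accretive mapping $c_0(X)\to CC(c_0(X))$ with bounded range. It is Lipschitz if $H$ is.*

PROOF. The set $\widehat H(x)$ is nonempty because $d(0,H(x^i))\to0$. Finitely many coordinates of one of its elements can be changed independently within the sets $H(x^i)$. Hence

$$h_{\widehat H}(x,j)=\sum_ih_H(x^i,j^i),\qquad j\in\ell_1(X^*).$$

If $j$ norms $p$, then $j^i/\|j^i\|$ norms $p^i$ whenever $j^i\ne0$. This gives accretivity.

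By (2.1) we also have $D(\widehat H(x),\widehat H(y))\le\sup_iD(H(x^i),H(y^i))$. This gives the Lipschitz assertion. It also gives continuity, since $\{x^i:i\ge1\}\cup\{0\}$ is compact. $\square$

THEOREM 5.2. *On $c_0$ with its usual norm there is a mapping $F:c_0\to CC(c_0)$ that is continuous, bounded on bounded sets, and one-sided $1$-accretive, and such that*

$$\|u\|\ge1\quad\text{for all }x\in c_0,\ u\in F(x).$$

As in Dieudonné's example [4] for Peano's theorem, the contradiction will be that a certain sequence cannot tend to zero. We first build a family of mappings that each have a jump. Averaging over the position of the jump restores continuity.

PROOF. Let $X=\mathbb R\oplus_\infty c_0$, with elements $x=(t,v)$. Then $c_0(X)$ is isometric to $c_0$.

*Step 1: the functions $a_n$.* For $s\in[0,1]$ and $n\ge1$ define

$$\psi_n(x,s)=\min\{1,\ n(t-v_n-s)^+\},\qquad a_n(x,s)=\min\Big\{\psi_n(x,s),\ 1-\max_{m<n}\psi_m(x,s)\Big\},$$

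where an empty maximum is $0$. These functions are continuous and take values in $[0,1]$. They have two further properties.

(A) *If $s\ne t$, there is $m$ such that $a_n(\cdot,s)=0$ on a neighborhood of $x$ for all $n>m$, the neighborhood being independent of $n$.*

If $t>s$, choose $m$ with $m(t-v_m-s)>1$; then $\psi_m=1$ near $x$. If $t<s$, choose $m$ with $|v_n|<(s-t)/3$ for $n>m$. Then $\psi_n=0$ for $n>m$ on the ball of radius $(s-t)/3$ about $x$.

(B) *If $s<t$, there is $n$ with $a_n(x,s)\ge\frac12$ and $v_n<t-s$.*

Indeed, $\psi_n(x,s)\to1$, and we may take the first $n$ with $\psi_n(x,s)\ge\frac12$.

*Step 2: the mapping $H$.* Let $W=\{w\in c_0:-1\le w_n\le0\text{ for all }n\}$, and put

$$\Phi(x,w)=\int_0^1\sup_n\big(w_n+a_n(x,s)\big)^+\,ds,\qquad w\in W,$$

$$H(x)=\{(\zeta,w)\in X:\ w\in W,\ -1\le\zeta\le-\Phi(x,w)\}.$$

The function $\Phi(x,\cdot)$ is convex and continuous, with values in $[0,1]$. So $H(x)\in CC(X)$, and $H(x)$ lies in the unit ball. Since $a_n(0,s)=0$, we have $0\in H(0)$.

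If $(\zeta,w)\in H(x)$, then $(\min\{\zeta,-\Phi(x',w)\},w)\in H(x')$. Consequently,

$$D(H(x),H(x'))\le\int_0^1\sup_n|a_n(x,s)-a_n(x',s)|\,ds.$$

By (A), the integrand tends to $0$ as $x'\to x$ for every $s\ne t$. By dominated convergence, $H$ is continuous.

*Step 3: $H$ is one-sided $0$-accretive.* Let $x'=(t',v')\ne x$, and let $j=(\gamma,k)\in\mathbb R\oplus_1\ell_1$ norm $p=x'-x$. Each nonzero coordinate of $j$ forces the corresponding coordinate of $p$ to have modulus $\|p\|$ and the same sign. In particular, $k$ has finite support.

If $\gamma\le0$, then $h_H(\cdot,j)=|\gamma|+\sum_{k_n<0}|k_n|$ is constant, because $\{-1\}\times W$ is contained in every value of $H$.

Let $\gamma>0$. Then $t'-t=\|p\|$. Hence $t'-v'_n\ge t-v_n$ for all $n$, with equality when $k_n>0$. So no $\psi_n$ decreases in passing from $x$ to $x'$, and those with $k_n>0$ are unchanged. It follows that

$$a_n(x',s)\le a_n(x,s)\quad\text{whenever }k_n>0. \tag{5.1}$$

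Take $(\zeta,w)\in H(x)$ and an integer $N$ beyond the support of $k$. Define $w'\in W$ by

$$w'_n=\begin{cases}w_n,&k_n>0,\\-1,&k_n\le0,\ n\le N,\\0,&n>N.\end{cases}$$

Then $\langle w',k\rangle\ge\langle w,k\rangle$. By (5.1),

$$\Phi(x',w')\le\Phi(x,w)+\varepsilon_N,\qquad\varepsilon_N=\int_0^1\sup_{n>N}a_n(x',s)\,ds.$$

Since $(-\Phi(x',w'),w')\in H(x')$, we get

$$h_H(x',j)\ge\gamma\zeta+\langle w,k\rangle-\gamma\varepsilon_N.$$

By (A) and dominated convergence, $\varepsilon_N\to0$. Thus $h_H(x',j)\ge h_H(x,j)$.

*Step 4: the mapping $F$.* For $x=(x^i)\in c_0(X)$ write $x^i=(t_i,v^i)$, and put $t_0=1$. Define

$$F(x)=2x+10\,\widehat H(x)-\big((t_{i-1},0)\big)_{i\ge1}.$$

The last term is an affine mapping of $x$ with Lipschitz constant $1$. By Lemma 5.1, $F$ is continuous, bounded on bounded sets, and one-sided $1$-accretive.

Suppose that $u\in F(x)$ and $\|u\|<1$. We show that $t_{i-1}\ge1$ implies $t_i>1$. Write $x^i=(t,v)$. For some $(\zeta,w)\in H(x^i)$,

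$$u^i=\big(2t+10\zeta-t_{i-1},\ 2v+10w\big).$$

Since $\|u^i\|<1$ and $t_{i-1}\ge1$,

$$2t+10\zeta>0,\qquad 2v_n+10w_n>-1\quad\text{for all }n. \tag{5.2}$$

As $\zeta\le0$, we have $t>0$. Suppose that $t\le1$. For each $s\in(0,t)$, property (B) gives $n$ with $a_n(x^i,s)\ge\frac12$ and $v_n<1$. By (5.2), $w_n>-\frac3{10}$, so $w_n+a_n(x^i,s)>\frac15$. Hence $\zeta\le-\Phi(x^i,w)\le-t/5$, which contradicts (5.2).

Therefore $t_i>1$ for all $i\ge1$. This is impossible, since $x^i\to0$. $\square$

The next example shows that generalized solutions are needed even for Lipschitz mappings, and even when the resolvent of $A$ is a retraction, as assumed in [18].

THEOREM 5.3. *On $c_0$ there are a Lipschitz, one-sided $1$-accretive mapping $F:c_0\to CC(c_0)$ and an m-accretive operator $A$, whose resolvent is a linear projection, such that $A+F$ is not surjective.*

PROOF. Let $X=\mathbb R^2$ with the maximum norm and let $\beta(y)=\min\{1,4y^+\}$. Put

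$$H(x,y)=\Big\{(u,s):\ |s|\le1,\ -1\le u\le-\tfrac{1-s}2\beta(y)-\tfrac{1+s}2\beta(-y)\Big\}.$$

This mapping is Lipschitz, has bounded range, and satisfies $0\in H(0)$. Its support function at $j=(j_1,j_2)$ is $|j_1|+|j_2|$ if $j_1\le0$, and

$$\max\{-j_1\beta(y)-j_2,\ -j_1\beta(-y)+j_2\}\quad\text{if }j_1>0.$$

The latter is $0$ if $j_2=0$. If $j_2>0$, it is nondecreasing for $y\le0$ and equals $j_2$ for $y\ge0$. By symmetry it is nonincreasing in $y$ if $j_2<0$. When $j$ norms a nonzero increment and $j_2\ne0$, the increment of $y$ has the sign of $j_2$. So $H$ is one-sided $0$-accretive.

On $c_0(X)=c_0$ put $F=I+\widehat H$. Let $A$ have domain $\{((x_i,y_i))_i:x_i=y_i\text{ for all }i\}$ and constant value $\{((0,b_i))_i:b\in c_0\}$. Every resolvent of $A$ is the norm-one projection $((x_i,y_i))_i\mapsto((x_i,x_i))_i$, so $A$ is m-accretive.

Take $z=((1/i,0))_i$. A solution of (2.3) would satisfy $1/i=x_i+u_i$ with $(u_i,s_i)\in H(x_i,x_i)$, where $x_i\to0$ and $s_i\to0$. Since $u_i\le0$, we have $x_i>0$. For large $i$, $x_i\le\frac14$ and $s_i\le\frac12$, whence $u_i\le-x_i$. This gives $1/i\le0$, a contradiction. $\square$

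REMARK 5.4. Convexity is needed even for Lipschitz mappings in the Euclidean plane. Let $\alpha(x)=\frac15\min\{1,(2|x|-1)^+\}$. Let $C(x)$ consist of the unit vectors making an angle of at least $\alpha(x)$ with $-x$, and let $C(0)$ be the whole unit circle. Then $C$ is Lipschitz. For a unit vector $j$,

$$h_C(x,j)=\cos\big((\alpha(x)-\angle(j,-x))^+\big).$$

This function is Lipschitz in $x$ with constant at most $\frac{12}5\sin\frac15<\frac12$. Thus $F=I+C$ satisfies (2.2) with $\nu=\frac12$. However, $-x\notin C(x)$ for every $x$, so $F$ has no zero.

REMARK 5.5. We do not characterize the spaces in which continuity alone suffices. Nor do our results contain those of [1, 16], which allow certain discontinuous mappings in Hilbert spaces and give a finer localization than (4.1).
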